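# Non-asymptotic bias control on most edges of a sparse high dimensional precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased estimators of a $p\times p$ precision matrix with $\kappa$ non-zero entries per row carry a remainder of order $\kappa\log p/n$, which is unavoidable for a specified entry. True and false positive rates are proportions, so we ask on what proportion of the true edges the remainder has to be large. For Gaussian data whose normalized precision matrix has operator norm at most $M$, we show that the minimax error for the partial correlations on all but a fraction $\beta$ of the edges has order
$$
\sqrt{\frac{\log(1/\beta)}{n}}+\min\left\{\kappa,\sqrt{\frac{M\kappa}{\beta}}\right\}\frac{\log p}{n}.
$$
No lower bound on the eigenvalues is needed. For bounded $M$, root-$n$ inference on most edges is therefore possible up to $\kappa\asymp n/\log^2p$ and no further, whereas the usual limit is $\sqrt n/\log p$. Between these limits, thresholding our estimator attains the minimax receiver operating characteristic curve, while the debiased graphical lasso can do no better than chance. Our estimator requires a combinatorial search, and any estimator with the same expansion solves a sparse principal component problem that is believed to be hard.

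## 1 Introduction

An estimated network is usually judged by the share of true edges that it finds and the share of absent edges that it wrongly reports. In a gene network with ten thousand connections, mishandling fifty of them costs half a percentage point of the true positive rate. Yet the theory of debiased estimators controls the worst entry of the precision matrix $\Omega$. For that it needs the number $\kappa$ of non-zero entries per row to be $o(\sqrt n/\log p)$, a condition known as ultra-sparsity.

Kashlak (2019) thresholds a normalized debiased estimator to a target false positive rate and assesses it by the proportion of edges recovered. That article restricts $\kappa$ and the operator norm of $\Omega$, and it aims to tolerate a substantial bias. This suggests a question: *on how many of the true edges must the bias be large?* The true edges are a vanishing fraction of all pairs, so a bound for a typical pair does not settle this. We answer the question up to constants, in terms of the same two quantities.

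Standard estimators of $\Omega$ include the graphical lasso (Friedman et al., 2008) and CLIME and ACLIME (Cai et al., 2011, 2016). Entrywise inference under ultra-sparsity was developed by Liu (2013), Ren et al. (2015) and Janková & van de Geer (2015, 2017). Ren et al. (2015) also proved that the minimax rate for one entry is $n^{-1/2}+\kappa\log p/n$. Beyond ultra-sparsity, the usual $\ell^2$ bounds for penalized estimators give an error of $\sqrt{\log p/n}$ on most edges, with no limiting distribution.

The closest earlier work is Javanmard & Montanari (2013). In a regression with $s$ non-zero coefficients, they show that the debiased lasso has negligible bias on all but $o(s)$ coordinates when $s\log^2p=o(n)$. Their tool, which we also use, is a bound on the operator norms of small submatrices of $\Omega\hat\Sigma-I_p$. However, they need an accurate estimate of the design's precision matrix, which they obtain by assuming it to be ultra-sparse. With unknown design covariance, Javanmard & Montanari (2018) need either that matrix or the coefficient vector to be ultra-sparse. In a graphical model, both results therefore lead back to $\kappa=o(\sqrt n/\log p)$.

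Our method has two steps. We first impose a scale-free version of the submatrix bound as a constraint and take the sparsest matrix that satisfies it. We then apply the usual bias correction. The remainder splits into two matrices, and any $\kappa$ entries in a column of either one have a combined $\ell^2$ norm of order at most $\sqrt M\,\kappa\log p/n$. For bounded $M$, this is the size previously allowed for a single entry. A matching lower bound shows that the resulting rate is optimal in $n$, $p$, $\kappa$, $M$ and $\beta$ simultaneously.

## 2 Methodology

### 2.1 Notation

For a matrix $A$, let $A_i$ be its $i$th column and $\|A\|$ its operator norm. If $A$ is symmetric with positive diagonal, its normalization $A^\circ$ has entries $A_{ij}/(A_{ii}A_{jj})^{1/2}$, and $E(A)$ is the set of unordered pairs $i\ne j$ with $A_{ij}\ne0$. The number of non-zero entries of a vector $v$ is $\|v\|_0$. We write $1_K$ for the indicator vector of a set $K$ and $J_\ell$ for the $\ell\times\ell$ matrix of ones. The letter $C$ denotes absolute constants.

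Let $X_1,\ldots,X_n$ be independent $N_p(0,\Sigma)$ vectors, and put
$$
\Omega=\Sigma^{-1},\qquad \rho=\Omega^\circ,\qquad E=E(\Omega),\qquad \tau=\frac{\log p}{n},
$$
$$
\hat\Sigma=\frac1n\sum_{l=1}^nX_lX_l^{\mathsf T},\qquad \|v\|_n=(v^{\mathsf T}\hat\Sigma v)^{1/2}.
$$
The partial correlations are $-\rho_{ij}$. For $2\le M\le\kappa\le p/2$, we work with the class
$$
\mathcal V(\kappa,M)=\left\{\Omega\succ0:\ \max_i\|\Omega_i\|_0\le\kappa,\ \|\Omega^\circ\|\le M\right\}.
$$
The smallest eigenvalue is unrestricted. Since $\|\Omega^\circ\|\le\kappa$ always holds, the choice $M=\kappa$ imposes no spectral condition at all. The subclass in which $|\rho_{ij}|\ge\delta$ on every edge is $\mathcal U(\kappa,M,\delta)$.

### 2.2 Initial Estimator

Let $\lambda(s)=9\sqrt{s\tau}$. Call $\Theta\in\mathcal V(\kappa,M)$ *feasible* if
$$
\left|u^{\mathsf T}(\Theta\hat\Sigma-I_p)v\right|\le\lambda(s)\,(u^{\mathsf T}\Theta u)^{1/2}\,\|v\|_n
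\quad\text{whenever }\|u\|_0+\|v\|_0\le s\le3\kappa. \tag{1}
$$
For coordinate vectors $u$ and $v$, this is a constraint of the kind used by ACLIME. The additional vectors prevent many small errors from pointing in the same direction.

The initial estimator $\tilde\Omega$ is a feasible matrix with the fewest edges, or $I_p$ if none exists. The constraints are semialgebraic, so the choice can be made measurably.

### 2.3 Debiasing and Thresholding

Given a target false positive rate $\alpha\in(0,1)$, we proceed as follows.

1. Compute $\tilde\Omega$ as in Section 2.2.
2. Apply the correction of Janková & van de Geer (2015), $\hat\Omega=2\tilde\Omega-\tilde\Omega\hat\Sigma\tilde\Omega$.
3. Put $\hat\rho=\hat\Omega^\circ$, or $\hat\rho=I_p$ if some $\hat\Omega_{ii}\le0$.
4. Let $\hat E$ consist of the $\lfloor\alpha p(p-\kappa)/2\rfloor$ pairs with the largest $|\hat\rho_{ij}|$.

There are at least $p(p-\kappa)/2$ non-edges. Hence the false positive rate of $\hat E$ is at most $\alpha$ for every data set.

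**Remark 1.** The method uses the bounds $\kappa$ and $M$, and step 1 searches over graphs. Section 3.3 discusses its computational cost. Combinatorial search was also used by Misra et al. (2020) to remove eigenvalue conditions from exact graph recovery.

### 2.4 Theoretical Guarantees

Let $\xi_{li}=(\Omega X_l)_i/\Omega_{ii}^{1/2}$ be the standardized population residual of variable $i$ given all the others. For $i\neq j$, define $G_{ij}$ and the remainder $R_{ij}$ by
$$
G_{ij}=\frac{1}{\sqrt n}\sum_{l=1}^n\frac{\rho_{ij}(\xi_{li}^2+\xi_{lj}^2)/2-\xi_{li}\xi_{lj}}{1-\rho_{ij}^2},
\qquad
\hat\rho_{ij}=\rho_{ij}+\frac{1-\rho_{ij}^2}{\sqrt n}\,G_{ij}+R_{ij}. \tag{2}
$$
The middle term is the usual first order error of an efficient estimator of a partial correlation. Let $G=Z(\chi^2_n/n)^{1/2}$, where $Z$ is standard normal and independent of $\chi_n^2$. Put
$$
r(\beta)=\tau\min\left\{\kappa,\sqrt{M\kappa/\beta}\right\}.
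$$
Finally, let $c_0$ be the absolute constant for which $\kappa\tau\le c_0$ is equivalent to $\lambda(3\kappa)\le1/12$. We have not optimized constants.

**Theorem 1 (Controlled Bias).** *Let $\Omega\in\mathcal V(\kappa,M)$ and $\kappa\tau\le c_0$. Each $G_{ij}$ has the law of $G$. There is an absolute constant $C_0$ such that, with probability at least $1-p^{-3}$, simultaneously for all $\beta\in(0,1]$,*
$$
\#\left\{i<j:\ |R_{ij}|>C_0\,r(\beta)\right\}\le\beta\,|E|. \tag{3}
$$

**Remark 2.** The left side of (3) counts all pairs, while the right side counts only true edges. If $M\kappa\log^2p=o(n)$, then $\sqrt nR_{ij}=o(1)$ outside a set of $o(|E|)$ pairs.

To show that this cannot be improved, let $t^*(\beta)$ be the infimum of those $t$ for which some estimator $\check\rho$ satisfies
$$
\frac1{|E|}\sum_{\{i,j\}\in E}\mathrm P\left(|\check\rho_{ij}-\rho_{ij}|>t\right)\le\beta
\quad\text{for all }\Omega\in\mathcal V(\kappa,M)\text{ with }E\ne\emptyset. \tag{4}
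$$
Thus $t^*(\beta)$ is the smallest half-length of intervals whose average coverage over the true edges is at least $1-\beta$.

**Theorem 2 (Minimax Error on Most Edges).** *For each $\nu\in(0,1/2)$ there are $c_\nu>0$ and $p_\nu$ with the following property. If $p\ge p_\nu$, $3\le\kappa\le p^\nu$, $\kappa\tau\le c_0$ and $p^{-2}\le\beta\le1/40$, then*
$$
c_\nu\left\{\sqrt{\frac{\log(1/\beta)}n}+r(\beta)\right\}\le t^*(\beta)\le C\left\{\sqrt{\frac{\log(1/\beta)}n}+r(\beta)\right\}.
$$
*The estimator $\hat\rho$ attains the upper bound for all such $\beta$.*

**Remark 3.** For fixed $\beta$, we have $t^*(\beta)=O(n^{-1/2})$ if and only if $M\kappa\log^2p=O(n)$. The classical term $\kappa\log p/n$ can be forced on a fraction of the edges of order $M/\kappa$, and on no more. At $\beta=p^{-2}$ we recover the maximum norm rate $\sqrt\tau+\kappa\tau$ of Ren et al. (2015), here without spectral assumptions.

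**Remark 4.** In the lower bound, a group of variables has many weak neighbours that cannot be detected. These alter the group's conditional variances and so rescale the partial correlations on all of its strong edges. The operator norm limits how strong many edges can be at once, which produces the factor $\sqrt M$.

## 3 Applications

### 3.1 True and False Positives

Define $x_\alpha$ by $\mathrm P(|G|>x_\alpha)=\alpha$.

**Theorem 3 (True Positives).** *Under the conditions of Theorem 1, if $E\neq\emptyset$, then for all $\beta\in(0,1)$,*
$$
\mathrm E\frac{|\hat E\cap E|}{|E|}\ge\frac1{|E|}\sum_{\{i,j\}\in E}\mathrm P\left\{\left|\sqrt n\rho_{ij}+(1-\rho_{ij}^2)G\right|>x_{(1-\beta)\alpha}+2C_0\sqrt n\,r(\beta)\right\}-\beta-p^{-3}-\frac{16\kappa}{\beta^2\alpha p}.
$$

Consider all selection rules, possibly randomized, whose expected false positive rate is at most $\alpha$ throughout $\mathcal U(\kappa,M,\delta)$. Let $\mathrm{TP}^*$ be the supremum, over these rules, of the worst expected true positive rate on that class. Limits below are taken as $n,p\to\infty$, and $\Phi$ is the standard normal distribution function.

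**Corollary 1.** *Suppose that $\alpha p/\kappa\to\infty$ and $M\kappa\log^2p=o\{n\log(e/\alpha)\}$.*

*(a) If $\alpha$ is fixed and $\sqrt n\delta\to h\in(0,\infty)$, then $\mathrm{TP}^*\to\Phi(h-z)+\Phi(-h-z)$, where $z=\Phi^{-1}(1-\alpha/2)$.*

*(b) If $\alpha\to0$ and $n\delta^2/\{2\log(1/\alpha)\}\to\gamma$, then $\mathrm{TP}^*\to1$ for $\gamma>1$ and $\mathrm{TP}^*\to0$ for $\gamma<1$.*

*In both cases $\hat E$ attains the limit.*

These are the limits for testing the correlation of a single bivariate normal vector. When $\alpha$ is a negative power of $p$ and $M$ is bounded, the sample size condition reduces to $\kappa\log p=o(n)$. Some restriction on $M$ is necessary.

**Proposition 1.** *Fix $\alpha$ and $\nu<1/2$. If $\sqrt n\delta\to h\in(0,\infty)$, $\kappa\to\infty$, $\kappa\le p^\nu$ and $M\log p/\sqrt n\to\infty$, then $\mathrm{TP}^*\to\alpha$.*

**Remark 5.** Corollary 1(a) and Proposition 1 locate the transition for testing when $M\asymp\kappa$. For smaller $M$, we do not determine $\mathrm{TP}^*$ in the range $M\log p\lesssim\sqrt n\lesssim\sqrt{M\kappa}\log p$. Theorem 2, which concerns estimation, has no such gap.

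### 3.2 The Debiased Graphical Lasso

The choice of initial estimator matters. Replace $\tilde\Omega$ by the graphical lasso with penalty $\mu\sum_{i\ne j}|\Theta_{ij}|$, and then debias and normalize as before. Let $\mathrm{TP}(t)$ and $\mathrm{FP}(t)$ be the true and false positive rates after hard thresholding at $t$. The binary search of Kashlak (2019) chooses one such threshold from the data.

**Proposition 2.** *Suppose that $\kappa\to\infty$, $\kappa=o(p)$, $\kappa\log p/\sqrt n\to\infty$ and $\kappa\log^2p=o(n)$. There are matrices $\Omega\in\mathcal V(\kappa,2)$, with eigenvalues in $[2/3,2]$, such that for any $\mu\ge13\sqrt\tau$,*
$$
\sup_{t}|\mathrm{TP}(t)-\mathrm{FP}(t)|\to0\quad\text{in probability}.
$$
*For the same matrices, the true positive rate of $\hat E$ tends to one in probability for each fixed $\alpha$.*

### 3.3 Sparse Principal Components

**Proposition 3.** *Let $\check\rho$ be any estimator whose remainder in (2) satisfies (3) for $M=2$, $\beta=1/2$ and a fixed $C_0$, with probability tending to one uniformly over $\mathcal V(\kappa,2)$. Consider testing $\Sigma=I_p$ against $\Sigma=I_p+\theta vv^{\mathsf T}$, where $v$ has $\kappa$ entries $\pm\kappa^{-1/2}$ and is otherwise zero. If $0<\theta\le1/2$ and $n\theta^2/(\kappa^{3/2}\log p)\to\infty$, then the test that rejects when*
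$$
\max_{i<j}|\check\rho_{ij}+\hat\Sigma_{ij}|>C_0\,r(1/2)
$$
*has both error probabilities tending to zero.*

**Remark 6.** For $\kappa\ll\sqrt p$, polynomial time tests are believed to need $n\theta^2\gtrsim\kappa^2$, up to logarithms. This is supported by reductions from the planted clique problem (Berthet & Rigollet, 2013; Brennan & Bresler, 2019). If that belief is correct, no polynomial time estimator satisfies Theorem 1. We make no such claim about the weaker property (4). Xie & Huang (2026) give evidence of a related barrier for linear functionals in regression.

## 4 Proofs

### 4.1 The Remainder

We first show that the true matrix is feasible.

**Lemma 1.** *Let $\Omega\in\mathcal V(\kappa,M)$ and $\kappa\tau\le c_0$, and put $W=\Omega\hat\Sigma\Omega-\Omega$. With probability at least $1-p^{-3}$, the matrix $\Omega$ is feasible and, for all $i,j$,*
$$
|W_{ij}|\le12(\tau\,\Omega_{ii}\Omega_{jj})^{1/2},\qquad|\hat\Sigma_{ij}-\Sigma_{ij}|\le12(\tau\,\Sigma_{ii}\Sigma_{jj})^{1/2}.
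$$

*Proof.* For $d\le n$, all singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

For $2\le s\le3\kappa$, let $L$ be spanned by $s$ of the $2p$ vectors $\Omega_1,\ldots,\Omega_p,e_1,\ldots,e_p$, and give it the norm $\|a\|_\Sigma=(a^{\mathsf T}\Sigma a)^{1/2}$. Take $x^2=8s\log p$ and $\varepsilon=4\sqrt{s\tau}$, so that $(\sqrt s+x)/\sqrt n\le\varepsilon\le1/27$. Except with probability $2p^{-4s}$, all $a,b\in L$ satisfy
$$
|a^{\mathsf T}(\hat\Sigma-\Sigma)b|\le(2\varepsilon+\varepsilon^2)\|a\|_\Sigma\|b\|_\Sigma,\qquad\|b\|_n\ge(1-\varepsilon)\|b\|_\Sigma.
$$
The total failure probability over all such $L$ is at most
$$
\sum_{s\ge2}2\,\frac{(2p)^s}{s!}\,p^{-4s}\le8p^{-6}\le p^{-3}.
$$
Taking $a=\Omega u$ and $b=v$ gives (1), because $\|\Omega u\|_\Sigma^2=u^{\mathsf T}\Omega u$ and $(2\varepsilon+\varepsilon^2)/(1-\varepsilon)\le9\sqrt{s\tau}$. The entrywise bounds are the case $s=2$. ∎

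The next lemma is deterministic.

**Lemma 2.** *Let $\Omega$ and $\Theta$ be feasible, let $\Omega$ have unit diagonal, and suppose that $\kappa\tau\le c_0$. Let $s_i$ be one plus the sum of the degrees of $i$ in $E(\Omega)$ and $E(\Theta)$. Put*
$$
\Delta=\Theta-\Omega,\qquad P=(\Theta\hat\Sigma-I_p)\Delta,\qquad Q=(\Omega\hat\Sigma-I_p)\Delta,
$$
*and $H_{ji}=|P_{ji}|+|Q_{ji}|+s_i\tau|\Omega_{ji}|$. Then, for each $i$ and each set $S$ with $|S|\le\kappa$,*
$$
\max_jH_{ji}\le Cs_i\tau,\qquad\sum_{j\in S}H_{ji}^2\le CM\kappa s_i\tau^2.
$$

*Proof.* The vectors $\Omega_i$, $\Theta_i$ and $\Delta_i$ have at most $s_i\le2\kappa-1$ non-zero entries. Put $\lambda=\lambda(s_i+1)\le1/12$ and $\theta=\Theta_{ii}^{1/2}$.

Applying (1) with $u=e_i$ and $v=\Theta_i$ gives $\big|\|\Theta_i\|_n^2-\theta^2\big|\le\lambda\theta\|\Theta_i\|_n$. Dividing by $\|\Theta_i\|_n+\theta$, and arguing in the same way for $\Omega$, we obtain
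$$
\big|\|\Theta_i\|_n-\theta\big|\le\lambda\theta,\qquad\big|\|\Omega_i\|_n-1\big|\le\lambda.
$$
Applying (1) to both matrices with $u=e_i$ and $v=\Delta_i$ gives
$$
\|\Delta_i\|_n^2=P_{ii}-Q_{ii}\le\lambda(\theta+1)\|\Delta_i\|_n.
$$
The triangle inequality for $\|\cdot\|_n$ now yields $|\theta-1|\le2\lambda(\theta+1)$, so $\theta\le7/5$. As this holds for every $i$,
$$
\max_j\Theta_{jj}\le2,\qquad\|\Theta\|\le2M,\qquad\|\Delta_i\|_n\le C\sqrt{s_i\tau}.
$$

The first claim follows from (1) with $u=e_j$ and $v=\Delta_i$, together with $|\Omega_{ji}|\le1$.

For the second claim, let $u$ be a unit vector supported on $S$. Then (1) gives
$$
|u^{\mathsf T}P_i|+|u^{\mathsf T}Q_i|\le2\lambda(3\kappa)\sqrt{2M}\,\|\Delta_i\|_n\le C\sqrt{M\kappa s_i}\,\tau.
$$
Taking the supremum over $u$ bounds the contributions of $P$ and $Q$. Lastly, $\Omega^2\preceq M\Omega$ implies $\sum_j\Omega_{ji}^2\le M$, and $s_i^2\le2\kappa s_i$. ∎

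*Proof of Theorem 1.* Replacing $X_l$ by $DX_l$ and each $\Theta$ by $D^{-1}\Theta D^{-1}$, for a positive diagonal $D$, preserves feasibility, the edge sets and every term of (2). We may therefore assume that $\Omega=\rho$.

The pair $(\xi_{li},\xi_{lj})$ is normal with unit variances and correlation $\rho_{ij}$. Write its coordinates as
$$
\{(1+\rho_{ij})/2\}^{1/2}a_l\pm\{(1-\rho_{ij})/2\}^{1/2}b_l,
$$
with $a_l,b_l$ independent standard normals. The $l$th summand of $G_{ij}$ becomes $(b_l^2-a_l^2)/2$. This is the product of the independent standard normals $(b_l\pm a_l)/\sqrt2$. Conditioning on one factor in every product shows that $G_{ij}$ has the law of $G$.

Work on the event of Lemma 1 and apply Lemma 2 with $\Theta=\tilde\Omega$. Since $\Theta\hat\Sigma\Theta-\Omega\hat\Sigma\Omega=\Theta\hat\Sigma\Delta+\Delta\hat\Sigma\Omega$, we have
$$
\hat\Omega=\Omega-W-P-Q^{\mathsf T}.
$$
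In particular $\hat\Omega_{ii}=1-W_{ii}+O(s_i\tau)$. The proof of Lemma 2 gives $|P_{ii}|+|Q_{ii}|\le\lambda^2(\theta+1)^2\le1/25$, and $|W_{ii}|\le12\sqrt\tau\le1/4$, so $|\hat\Omega_{ii}-1|\le1/2$. By Taylor's theorem,
$$
(\hat\Omega_{ii}\hat\Omega_{jj})^{-1/2}=1+\frac{W_{ii}+W_{jj}}2+O\{(s_i+s_j)\tau\},
$$
with absolute implied constants. Multiply this by $\hat\Omega_{ij}=\rho_{ij}-W_{ij}-P_{ij}-Q_{ji}$. The linear term $\rho_{ij}(W_{ii}+W_{jj})/2-W_{ij}$ equals $(1-\rho_{ij}^2)G_{ij}/\sqrt n$, and hence
$$
\begin{aligned}
|R_{ij}|&\le C\left\{|P_{ij}|+|Q_{ji}|+(s_i+s_j)\tau|\rho_{ij}|+\tau+\kappa\tau^{3/2}\right\}\\
&\le C\left(H_{ij}+H_{ji}+\sqrt\kappa\,\tau\right).
\end{aligned}\tag{5}
$$
The first bound of Lemma 2 shows that $|R_{ij}|\le C\kappa\tau$ for every pair.

Now fix $\beta$ and put $m_i=\lceil\beta s_i/8\rceil\le\kappa$. By the second bound of Lemma 2, the $m_i$th largest entry in column $i$ of $H$ is at most $C\tau\sqrt{M\kappa/\beta}$. So at most $m_i-1$ entries of that column exceed this level.

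If $s_i=1$, then $m_i-1=0$. Otherwise $m_i-1\le\beta s_i/8\le\beta(s_i-1)/4$. Since $\Omega$ is feasible, minimality gives $|E(\tilde\Omega)|\le|E|$, and so $\sum_i(s_i-1)\le4|E|$. Thus at most $\beta|E|$ entries of $H$ exceed the level, and (5) gives (3). ∎

### 4.2 The Minimax Rate

The next lemma is a version of the mixture argument of Ren et al. (2015), arranged so that weak neighbours can be attached to any linear combination of variables.

**Lemma 3.** *Let $B$ be a $q\times q$ positive definite matrix, and let $a\in\mathbb R^q$ satisfy $a^{\mathsf T}B^{-1}a\le\sigma^2$. Extend $a$ by zeros to $\mathbb R^p$. For a $k$-subset $K$ of the last $p-q$ coordinates, put*
$$
\Omega^{(0)}=\operatorname{diag}(B,I_{p-q}),\qquad\Omega^{(K)}=\Omega^{(0)}+k\eta^2aa^{\mathsf T}-\eta(a1_K^{\mathsf T}+1_Ka^{\mathsf T}). \tag{6}
$$
*Let $\mathrm P_0$ be the law of the sample under $\Omega^{(0)}$, and let $\bar{\mathrm P}$ be its law under $\Omega^{(K)}$ with $K$ uniformly random. If $k\eta^2\sigma^2\le1/4$, then*
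$$
4\,\mathrm{TV}(\bar{\mathrm P},\mathrm P_0)^2\le\exp\left\{\frac{k^2e^{2n\eta^2\sigma^2}}{p-q}\right\}-1.
$$

*Proof.* Let $Y\sim N_q(0,B^{-1})$. Given $Y$, let the other coordinates be independent unit variance normals, with mean $\eta a^{\mathsf T}Y$ on $K$ and mean zero elsewhere. This vector has precision matrix $\Omega^{(K)}$, which is therefore positive definite.

Let $L_K$ be the likelihood ratio of the sample with respect to $\mathrm P_0$, and put $m=|K\cap K'|$. Conditioning on $Y$ gives
$$
\mathrm E_0L_KL_{K'}=\left[\mathrm E\exp\{m\eta^2(a^{\mathsf T}Y)^2\}\right]^n\le(1-2m\eta^2\sigma^2)^{-n/2}\le e^{2n\eta^2\sigma^2m}.
$$
For independent uniform $K,K'$ and $y\ge0$,
$$
\mathrm E\{(1+y)^m\mid K\}=\sum_{S\subseteq K}y^{|S|}\,\mathrm P(S\subseteq K')\le\left(1+\frac{yk}{p-q}\right)^k.
$$
Taking $y=e^{2n\eta^2\sigma^2}-1$ bounds $1+\chi^2(\bar{\mathrm P},\mathrm P_0)$, and $4\,\mathrm{TV}^2\le\chi^2$. ∎

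When $B$ has unit diagonal, the diagonal entries of $\Omega^{(K)}$ are at least one. In that case,
$$
\|(\Omega^{(K)})^\circ\|\le\|\Omega^{(K)}\|\le\|B\|+k\eta^2\|a\|_2^2+(k\eta^2)^{1/2}\|a\|_2. \tag{7}
$$

*Proof of Theorem 2.* **Upper bound.** For $y^2<n$,
$$
\mathrm Ee^{yG}=(1-y^2/n)^{-n/2}. \tag{8}
$$
Chernoff's inequality with $y=x/2$ gives $\mathrm P(|G|>x)\le2e^{-x^2/4}$ for $x\le\sqrt n$. Take $x=2\{\log(6/\beta)\}^{1/2}$, which is at most $\sqrt n$ because $\beta\ge p^{-2}$. Put $t=x/\sqrt n+C_0r(\beta/3)$. By Theorem 1, the left side of (4) for $\hat\rho$ is at most $2\beta/3+p^{-3}\le\beta$.

**Lower bound, first term.** Let $w^2=\log(1/\beta)/(6n)$, so that $w\le1/2$. Consider the two unit diagonal matrices whose only edge is $\{1,2\}$, with $\rho_{12}=\pm w$. The Kullback–Leibler divergence between the two samples is $\mathrm{KL}=2nw^2/(1-w^2)\le3nw^2$.

The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). If $t<w$, the left side of (4) is therefore at least $\sqrt\beta/4>\beta$ for one of the two matrices. Thus $t^*(\beta)\ge w$.

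**Lower bound, second term.** Put
$$
k=\lfloor\kappa/3\rfloor,\qquad m=\lceil8\beta\kappa\rceil,\qquad\ell=\min\{m,\lfloor M/2\rfloor\},\qquad b=\lfloor m/\ell\rfloor.
$$
Since $k\ge\kappa/5\ge8\beta\kappa$, we have $m\le k$. If $b>1$, then $\ell\ge M/4$ and $2\le m\le16\beta\kappa$. Hence
$$
4\beta\kappa\le b\ell\le k,\qquad b\le\max\{1,64\beta\kappa/M\}. \tag{9}
$$

Let $A$ be the adjacency matrix of a star with $b$ leaves, so that $\|A\|=\sqrt b$. Define
$$
B=\frac12I_{(b+1)\ell}+\frac12\left(I_{b+1}+\frac A{2\sqrt b}\right)\otimes J_\ell,
$$
and let $a$ indicate the $\ell$ variables in the central block. The matrix $B$ is positive definite with unit diagonal, and $\|B\|\le1/2+3\ell/4$. Also $B\succeq aa^{\mathsf T}/4$, so $a^{\mathsf T}B^{-1}a\le4$.

Apply Lemma 3 with $\sigma^2=4$ and $\eta^2=(1-2\nu)\tau/16$, noting that $k\eta^2\le1/16$. The exponent in its bound is at most $2p^{-(1-2\nu)/2}$. Hence $\mathrm{TV}(\bar{\mathrm P},\mathrm P_0)\le1/4$ for $p\ge p_\nu$.

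Each matrix in (6) has at most $(b+1)\ell+k\le\kappa$ non-zero entries per column. By (7), its normalized operator norm is at most $2\ell\le M$. It therefore belongs to $\mathcal V(\kappa,M)$. Its number of edges is at most
$$
(b+1)\ell^2/2+b\ell^2+k\ell\le\kappa\ell.
$$

Let $F$ be the set of $b\ell^2$ edges that join the central block to the other blocks. By (9), $F$ contains a fraction at least $4\beta$ of the edges of each matrix. On $F$, the normalized entry is $1/(4\sqrt b)$ under $\Omega^{(0)}$ and $(1+k\eta^2)^{-1/2}/(4\sqrt b)$ under every $\Omega^{(K)}$. By (9), the difference $g$ between these values satisfies
$$
g\ge\frac{k\eta^2}{12\sqrt b}\ge\frac{(1-2\nu)\,r(\beta)}C.
$$

If $t<g/2$, no estimate is within $t$ of both values. For each edge in $F$, the error probabilities under $\mathrm P_0$ and $\bar{\mathrm P}$ then sum to at least $3/4$. The left side of (4) at $\Omega^{(0)}$, plus its average over the $\Omega^{(K)}$, is thus at least $3\beta$. This contradicts (4), so $t^*(\beta)\ge g/2$. Combining the two lower bounds completes the proof. ∎

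### 4.3 The Applications

*Proof of Theorem 3.* We may assume that $\beta\alpha p\ge6\kappa$, since otherwise the stated bound is negative. Put $x=x_{(1-\beta)\alpha}$, and let $V$ be the number of non-edges with $|G_{ij}|>x$. Then $\mathrm EV\le(1-\beta)\alpha p^2/2$.

The residual vectors have covariance matrix $\rho$. Hence $G_{ij}$ and $G_{i'j'}$ are independent unless $i'$ or $j'$ equals or neighbours $i$ or $j$. For a given $\{i,j\}$, there are at most $2\kappa p$ such pairs $\{i',j'\}$. Therefore $\operatorname{var}V\le2\kappa p\,\mathrm EV\le\kappa\alpha p^3$. By Chebyshev's inequality, except with probability $16\kappa/(\beta^2\alpha p)$,
$$
V+\kappa p\le\mathrm EV+\beta\alpha p^2/4+\kappa p\le\alpha p(p-\kappa)/2.
$$

On the event (3), at most $V+2|E|\le V+\kappa p$ pairs have $|\hat\rho_{ij}|>x/\sqrt n+C_0r(\beta)$. When both events hold, all these pairs are selected. They include all but at most $\beta|E|$ of the edges for which
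$$
|\sqrt n\rho_{ij}+(1-\rho_{ij}^2)G_{ij}|>x+2C_0\sqrt n\,r(\beta).
$$
Taking expectations proves the theorem. ∎

*Proof of Corollary 1.* Eventually $\alpha\ge1/p$, so the assumptions give $\kappa\tau\to0$ and $\log(1/\alpha)=o(n)$. For fixed $\beta$, they also give $\sqrt n\,r(\beta)=o[\{\log(e/\alpha)\}^{1/2}]$.

We have $G\Rightarrow N(0,1)$, so $x_\alpha\to z$ in case (a). In case (b), $x_\alpha\sim\{2\log(1/\alpha)\}^{1/2}$. The upper estimate follows from (8) and Chernoff's inequality with $y=x$. The lower estimate follows from $\mathrm P(|G|>x)\ge\mathrm P(\chi_n^2\ge n)\,\mathrm P(|Z|>x)$.

The lower bounds on the true positive rate now follow from Theorem 3 by letting $n\to\infty$ and then $\beta\to0$. For uniformity over the edges in (a), pass to a subsequence on which $\sqrt n|\rho_{ij}|\to h'\in[h,\infty]$. The limiting power is increasing in $h'$.

For the upper bounds, take any rule that meets the false positive constraint. Under $\Omega=I_p$, it selects some pair $\{i,j\}$ with probability at most $\alpha$. Consider the equal mixture of the two unit diagonal matrices whose only edge is this pair, with value $\pm\delta$. Its likelihood ratio is
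$$
(1-\delta^2)^{n/2}\cosh(\sqrt n\,\delta\,T),\qquad T=\sqrt n\,\hat\Sigma_{ij}.
$$
Under $I_p$, the statistic $T$ has the law of $G$. By the Neyman–Pearson lemma, the average power of the rule is at most that of the test $|T|>x_\alpha$.

Under the two alternatives, $T$ has mean $\mp\sqrt n\delta/(1-\delta^2)$. In (a), and in (b) with $\gamma<1$, we have $\delta\to0$, so $T$ minus its mean converges to $N(0,1)$. This gives the stated upper bounds. ∎

*Proof of Proposition 1.* Random selection shows that $\mathrm{TP}^*\ge\alpha$. For the converse, we may assume that the rule is equivariant under permutations of the variables. Indeed, random relabelling preserves the false positive constraint and does not lower the worst true positive rate.

Fix an integer $b\ge2$ and put $\ell=\lfloor\min\{M/2,\kappa/(2b),1/\delta\}\rfloor$. Then $\ell\log p/\sqrt n\to\infty$. Form a *group* from $b$ independent blocks, each with precision matrix $(I_\ell+J_\ell)/2$. Attach $k=\ell$ further variables as in (6), with $a$ the indicator of all $b$ blocks and $\eta^2=2\delta/\ell$. Let $\Omega$ consist of disjoint groups together with $(1+o(1))p/\log p$ isolated variables.

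Normalized entries between two blocks of a group equal $2\delta/(1+2\delta)$, and those within a block are larger. Entries joining a block to an attached variable have square $2\delta/\{\ell(1+2\delta)\}\ge\delta^2$. Each group has at most $\kappa$ variables, and (7) bounds its normalized operator norm by $2\ell\le M$ for large $n$. Thus $\Omega\in\mathcal U(\kappa,M,\delta)$.

Let $\pi_1$ be the selection probability for an edge between two blocks of the same group. Let $\pi_0$ be the selection probability for a non-edge between blocks of different groups.

Remove the perturbation (6) from two of the groups, one after the other. Lemma 3 applies each time, with $B$ also containing the other groups and with $\sigma^2=2b$. Its total variation bound tends to zero, because $k\le p^\nu$ and $n\eta^2\sigma^2=O(\sqrt n/\ell)=o(\log p)$. By equivariance, the selection probability of a pair of block variables does not depend on $K$. The removals therefore change it by $o(1)$.

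After the removals, the $2b$ blocks of these two groups are exchangeable. Hence $\pi_1=\pi_0+o(1)$.

Non-edges of the type defining $\pi_0$ form a fraction $b^2/(b+1)^2+o(1)$ of all non-edges. Edges of the type defining $\pi_1$ form a fraction at least $(b-1)/(b+2)$ of all edges. The expected true positive rate is therefore at most
$$
\alpha(1+1/b)^2+3/(b+2)+o(1).
$$
Letting $b\to\infty$ completes the proof. ∎

*Proof of Proposition 2.* Put $m=\min\{\kappa,\lfloor\tau^{-1/2}\rfloor\}$, so that $m\to\infty$ and $m\tau\sqrt n\to\infty$. Choose disjoint sets $S,T$ of sizes $m_1$ and $m_2=m-m_1$, with $m_1/m\to0$ and $m_1\tau\sqrt n\to\infty$. Let
$$
\Sigma=I_p+\sqrt\tau\,(1_S1_T^{\mathsf T}+1_T1_S^{\mathsf T}).
$$
Since $m_1m_2\tau\le1/4$, the eigenvalues of $\Omega$ lie in $[2/3,2]$, and
$$
\Omega=I_p+\frac{m_2\tau\,1_S1_S^{\mathsf T}+m_1\tau\,1_T1_T^{\mathsf T}-\sqrt\tau\,(1_S1_T^{\mathsf T}+1_T1_S^{\mathsf T})}{1-m_1m_2\tau}.
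$$
Its diagonal entries lie in $[1,2]$. Thus $\Omega\in\mathcal V(\kappa,2)$, and its edges are the pairs within $S\cup T$, each with $|\rho_{ij}|\ge m_1\tau/2$. Theorem 3 shows that the true positive rate of $\hat E$ tends to one.

By Lemma 1, $\max_{i\ne j}|\hat\Sigma_{ij}|\le13\sqrt\tau\le\mu$ with probability tending to one. The subgradient conditions then show that the graphical lasso equals $\operatorname{diag}(\hat\Sigma)^{-1}$. Its debiased and normalized off-diagonal entries are $-\hat\Sigma^\circ_{ij}$.

The variables outside $S$ are independent standard normals. By rotational invariance, their sample correlations are pairwise independent with a common continuous law. Consider the empirical distribution functions of $|\hat\Sigma^\circ_{ij}|$ over pairs within $T$ and over pairs outside $S\cup T$. Chebyshev's inequality on a finite grid of quantiles shows that both are uniformly within $o_{\mathrm P}(1)$ of the common distribution function.

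The first set of pairs contains a fraction $1-o(1)$ of the edges, and the second contains a fraction $1-o(1)$ of the non-edges. The claim follows. ∎

*Proof of Proposition 3.* Under $\Sigma=I_p$, we have $E=\emptyset$ and $R_{ij}=\check\rho_{ij}+\hat\Sigma_{ij}$. By (3), the test accepts with probability tending to one.

Under the alternative, $\Omega=I_p-\theta'vv^{\mathsf T}\in\mathcal V(\kappa,2)$, where $\theta'=\theta/(1+\theta)$. For an edge, put $D_{ij}=\check\rho_{ij}+\hat\Sigma_{ij}-R_{ij}$. By (2),
$$
D_{ij}=\rho_{ij}+\frac1n\sum_{l=1}^n\left\{X_{li}X_{lj}-\xi_{li}\xi_{lj}+\rho_{ij}(\xi_{li}^2+\xi_{lj}^2)/2\right\},
$$
and so
$$
|\mathrm ED_{ij}|=|\rho_{ij}+\Sigma_{ij}|=\frac{\theta\theta'(\kappa-1)}{\kappa(\kappa-\theta')}\ge\frac{\theta^2}{3\kappa}.
$$
The normal variable $\xi_{li}-X_{li}$ has variance $O(\theta^2/\kappa)$, and $\rho_{ij}=O(\theta/\kappa)$. Hence $\operatorname{var}D_{ij}=O\{\theta^2/(\kappa n)\}=o(\theta^4/\kappa^2)$.

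By the Chebyshev and Markov inequalities, with probability tending to one, more than half of the edges have $|D_{ij}|\ge\theta^2/(6\kappa)$. By (3), one of these edges also has $|R_{ij}|\le C_0r(1/2)$. Since $r(1/2)\le2\sqrt\kappa\,\tau=o(\theta^2/\kappa)$, the test rejects. ∎
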